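# How Wide Must the Latent Space Be for More Modalities Never to Hurt?

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoder that sees every modality has all the information available to one that sees only some of them. In the linear model, Huang et al. (2021) showed that its learned representation is also at least as good, provided that the latent space is as large as the input. Such an encoder compresses nothing.

> *How narrow can the latent space be before this guarantee is lost?*

We find the threshold exactly. For $K$ modalities of dimensions $d_1,\dots,d_K$, it is
$$n^\star=\min_{T\subseteq[K]}\;2^{K-|T|}\Big(1+\sum_{k\in T}d_k\Big)-1 .$$
At this width, suitably chosen empirical risk minimizers never get worse when a modality is added. Below it, no consistent learner has this property.

For high-dimensional modalities the threshold is $2^K-1$, and empirical risk minimization needs this width even for a guarantee in expectation. At a smaller width $n$, the best worst-case probability that the full encoder matches every subset tends to $(n-1)/(2^K-2)$. This is the probability obtained by guessing the best subset at random. For $2\le n\le 2^K/K$, noise variance $\sigma^2$ and a large sample size $m$, the minimax loss in representation quality has order $\sigma^2\ln(2^K/n)/m$.

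## 1 Introduction

Multi-modal models commonly encode their inputs into a latent space and predict from it with a simple head. A standard test of the encoder is to freeze it and refit the head. Huang et al. [1] formalized this test as the *latent representation quality* $\eta$, the excess risk of the best head. For sets of modalities $N\subset M$, they bounded the difference in population risk by complexity terms plus
$$\gamma_{\mathcal S}(M,N)=\eta(\hat g_M)-\eta(\hat g_N).$$
Their case for using more modalities therefore rests on the inequality $\gamma_{\mathcal S}(M,N)\le0$.

Proposition 1 of [1] proves this inequality for a linear model whose latent width $n$ equals the input dimension $d$, and a footnote leaves the general case open. At $n=d$ the full encoder is invertible and loses nothing. At $n=1$ it is the least squares direction, and irrelevant covariates make it worse. In between, there are many empirical risk minimizers. One latent coordinate fits the sample, and the other $n-1$ are free. This raises the following question.

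> *How many latent coordinates does a learner need so that more modalities never give a worse representation?*

We study two sides of it:

- (Threshold) At which width does the guarantee become possible?
- (Price) Below that width, how often and by how much must it fail?

One might expect about $K$ coordinates to be enough, one for each modality. One might also hope to use the sample to decide which subsets deserve a coordinate. Both expectations are false in the worst case. We prove three results.

- We give the exact threshold for every list of modality dimensions. The lower bound covers all consistent learners. It rests on a formula for the largest dimension spanned by the regression vectors of all subsets of modalities.
- For high-dimensional modalities, we find the limiting minimax probability of non-positivity at every width. No way of choosing among empirical risk minimizers beats a random guess, even when the correlations between modalities are arbitrarily weak.
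- We determine the minimax expected gap, up to absolute constants, for all widths from $2$ to $2^K/K$.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results and Section 5 gives examples. Sections 6 and 7 discuss the scope and conclude. The proofs are in the appendix.

## 2 Related Work

**Theory of Multi-modal Learning.** The quantities $\eta$ and $\gamma_{\mathcal S}$ and the linear model are from [1]. Zhou, Zhang and Liu [2] extend that framework to pairwise metric learning, but give no condition on the width. Lu [3] proves a statistical advantage of multi-modal learning in a different framework. Work on modality competition [4] shows that gradient training can fail to learn a modality. The obstruction found here is statistical and applies however the empirical risk is minimized. To our knowledge, $n=d$ was the only width known to guarantee non-positivity in this model.

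**Monotonicity and Representation Size.** It is classical that extra features can hurt a given learner [5]. Consistent learners can be made monotone in the sample size [6, 7]. Uzan and Weinberger [8] study minimax linear representations for a known class of tasks. Njaradi et al. [9] study the best width for principal component pretraining followed by a linear probe. Neither compares encoders trained on nested sets of modalities.

**Aggregation of Estimators.** Competing with the best of $J$ affine estimators costs order $\sigma^2\ln J/m$ [10, 11, 12]. Bellec and Yang [13] extend this to $J$ ordered families of smoothers, and Peng [14] obtains rates for convex and linear aggregation. The upper bound in our Theorem 3 adapts the $Q$-aggregation method of [11, 12, 13].

The lower bounds in that literature concern a single output and are free to design the competing estimators. Here the competitors are the fits on subsets of just $K$ blocks. Moreover, the learner outputs a whole subspace, whose best point is then chosen by an oracle. If the blocks were orthogonal in the sample, one $K$-dimensional subspace would contain every competitor.

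Our lower bounds use Hall's theorem, the walk expansion of a matrix inverse [15], the signal scale of Gaussian detection theory [16], and Fano's argument for lists.

**Notation.** We write $[K]=\{1,\dots,K\}$, $d_N=\sum_{k\in N}d_k$ and $d=d_{[K]}$. The subspace $L_N\subseteq\mathbb R^d$ consists of the vectors supported on the modalities in $N$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The letter $C$ denotes absolute constants.

## 3 The Latent Width Formulation

Let $K\ge2$ and $x=(x^{(1)},\dots,x^{(K)})$, with $x^{(k)}\in\mathbb R^{d_k}$. We use the Gaussian case of the linear model of [1]. A distribution $\mathcal D$ is given by $\Sigma\succ0$, $\theta\in\mathbb R^d$ and $\sigma>0$:
$$x\sim\mathsf N(0,\Sigma),\qquad y=\theta^\top x+\sigma\varepsilon ,$$
where $\varepsilon$ is standard normal and independent of $x$. The sample $\mathcal S$ consists of $m\ge d$ independent pairs, and the loss is the squared loss.

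An encoder for $N\subseteq[K]$ is a map $g(x)=A^\top x$, where $A\in\mathbb R^{d\times n}$ has its columns in $L_N$. Heads are linear. We leave their norm unrestricted, which corresponds to the inactive norm constraint in Proposition 1 of [1]. The quality of $g$ then depends only on the column space $V$ of $A$:
$$\eta(V)=\min_{v\in V}\|v-\theta\|_\Sigma^2 .$$

Let $\hat\theta_N\in L_N$ be the least squares estimator on the modalities in $N$, which is almost surely unique. An encoder $A$ and a head $\beta$ minimize the empirical risk exactly when $A\beta=\hat\theta_N$.

**Definition 1.** A *rule of width $n$* is a measurable map from the sample and an independent random seed to subspaces $V_N\subseteq L_N$ of dimension at most $n$, one for each nonempty $N\subseteq[K]$. We set
$$\gamma_{\mathcal S}(M,N)=\eta(V_M)-\eta(V_N).$$
It is an *ERM rule* if $\hat\theta_N\in V_N$ for all $N$. A sequence of rules indexed by $m$ is *consistent* if $\eta(V_N)\to\eta(L_N)$ in probability for every $N$ and $\mathcal D$.

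**What may a rule see?** The rules we construct compute $V_N$ from the labels and the modalities in $N$ alone, and they know none of the parameters. Our lower bounds allow every $V_N$ to depend on the whole sample and on the true $\Sigma$ and $\sigma$.

## 4 Main Results

### 4.1 The Exact Width for Non-Positivity

Call a rule *monotone* if, under every $\mathcal D$, almost surely $\gamma_{\mathcal S}(M,N)\le0$ for all nonempty $N\subset M$. Define
$$n^\star=\min_{T\subseteq[K]}2^{K-|T|}(d_T+1)-1 .$$

**Theorem 1.**

(a) *For every $m\ge d$, a monotone ERM rule of width $n$ exists if and only if $n\ge n^\star$.*

(b) *If $n<n^\star$, every consistent sequence of rules of width $n$ fails to be monotone for all large $m$, whether or not it minimizes the empirical risk.*

*In both parts, the failure already occurs with $M=[K]$.*

**Remark.** The choices $T=[K]$ and $T=\emptyset$ give $n^\star\le\min\{d,2^K-1\}$. Equality holds when all modalities have the same dimension $p$, because $(jp+1)2^{-j}$ is log-concave in $j$. For unequal dimensions the threshold can be smaller.

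The optimal rule is $V_M=\operatorname{span}\{\hat\theta_N:N\subseteq M\}$. Its subspaces are nested, so its guarantee does not depend on Gaussianity.

### 4.2 Probability of Non-Positivity below the Threshold

An almost sure guarantee is demanding, and a much narrower encoder might conceivably fail only rarely. To test this, define
$$\pi(n)=\sup_{\text{rule}}\;\inf_{\mathcal D}\;\mathbb P\big(\gamma_{\mathcal S}([K],N)\le0\text{ for all }N\big),$$
$$\Gamma(n)=\inf_{\text{rule}}\;\sup_{\mathcal D}\;\max_N\;\frac m{\sigma^2}\,\mathbb E\,\gamma_{\mathcal S}([K],N).$$
Here the rules are ERM rules of width $n$, and $N$ ranges over the $2^K-2$ nonempty proper subsets of $[K]$.

The *high-dimensional regime* is the one in which $K$ and $n$ are fixed,
$$d_1=\dots=d_K=p\to\infty,\qquad m/p\to\infty .$$

**Theorem 2.** *Let $1\le n\le2^K-1$. Then $\pi(n)\ge(n-1)/(2^K-2)$ in all dimensions. In the high-dimensional regime,*
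$$\pi(n)\longrightarrow\frac{n-1}{2^K-2},$$
*and $\liminf\Gamma(n)>0$ whenever $n<2^K-1$. These statements remain true if the distributions are restricted to $\|\Sigma-I\|\le\delta$, for any fixed $\delta>0$.*

**Remark.** For ERM, the threshold $2^K-1$ is therefore the same whether non-positivity is required almost surely, with probability tending to one, or in expectation.

The proof places a weak signal in an unknown subset $N$. The signal is strong enough that $\hat\theta_N$ is essentially the only useful direction one can extract from the sample. It is also too weak to reveal $N$. The full encoder must therefore keep the directions of all subsets at once.

Weak signals can sit beside a strong one. The next result shows that the exponential requirement persists at every signal-to-noise ratio.

**Corollary 1.** *Add a scalar modality $x^{(0)}\sim\mathsf N(0,1)$, independent of the others, whose coefficient is any prescribed $a\ne0$. Let $n<2^K$. In the high-dimensional regime, for all large $p$, every ERM rule of width $n$ has $\mathbb E\,\gamma_{\mathcal S}(M,N)>0$ for some such distribution and some $N\subset M$ with $0\in N$.*

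### 4.3 The Size of the Gap

**Theorem 3.** *Let $J=\binom K{\lfloor K/2\rfloor}$.*

(a) *If $n\le J/4$, then in the high-dimensional regime*
$$\liminf\Gamma(n)\ge\tfrac1{80}\ln(J/n).$$

(b) *If $2\le n\le2^K-1$ and $m\ge Cd^3$, then for any modality dimensions*
$$\Gamma(n)\le C\ln(2^{K+1}/n).$$

*Consequently, for $2\le n\le2^K/K$, in the high-dimensional regime with $m\ge Cd^3$, the quantity $\Gamma(n)$ eventually lies between two positive absolute multiples of $\ln(2^K/n)$.*

**Remark.** At width one the ERM rule is unique. Take $\theta\in L_{\{1\}}$ with $\|\theta\|\to\infty$, and $m\ge d+2$. The usual formula for the covariance of least squares gives
$$\mathbb E\,\eta(V_N)\to\sigma^2\frac{d_N-1}{m-d_N-1}\qquad\text{for every }N\ni1 .$$
Hence $\Gamma(1)\ge d-d_1$. A second latent coordinate removes the dependence on $d$ and brings the gap to order $K$. After that, no width polynomial in $K$ improves the order.

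**Nonlinear encoders.** The proof of (a) does not use $\hat\theta_{[K]}\in V_{[K]}$. It therefore also covers any square-integrable full encoder $g:\mathbb R^d\to\mathbb R^n$ with a linear head, compared with linear ERM encoders on the subsets. Indeed, projecting the coordinates of $g$ onto the linear functions of $x$ cannot increase $\eta$.

## 5 Examples

We report no experiments. The following values are computed from Theorem 1.

| Modality dimensions | $d$ | $2^K-1$ | $n^\star$ |
|---|---|---|---|
| $100,100,500$ (IEMOCAP features in [1]) | 700 | 7 | 7 |
| $100,100,100,100$ (synthetic data in [1]) | 400 | 15 | 15 |
| $1,1,5$ | 7 | 7 | 5 |
| $1,1,1,100,100$ | 203 | 31 | 15 |
| Ten modalities of dimension $100$ | 1000 | 1023 | 1000 |

In the first row, the condition $n=d$ can be relaxed by a factor of 100. In the last row, it cannot be relaxed by a single coordinate.

## 6 Discussion

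Theorems 2 and 3 are minimax statements, and their hard distributions depend on $m$. They do not say that a narrow encoder fails on every fixed task. Their lower bounds also use the fact that the subset encoders minimize the empirical risk, whereas Theorem 1(b) needs only consistency.

Two questions remain open. First, for $2^K/K<n<2^K-1$ we prove that the gap has order $\sigma^2/m$, but we do not determine its dependence on $K$. Second, below the threshold our upper bounds compare only the full set of modalities with its subsets. Controlling all pairs $N\subset M$ at once may cost more.

## 7 Conclusion

In the linear framework of [1], more modalities can be guaranteed to give a representation that is at least as good exactly when the latent width reaches $n^\star$. For high-dimensional modalities, this means one coordinate for each nonempty subset of modalities, although a single coordinate suffices to represent the target.

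# Appendix

## A Proofs of the Main Results

From now on, $X\in\mathbb R^{m\times d}$ is the design matrix, and $y,\varepsilon\in\mathbb R^m$ are the label and noise vectors. Put
$$Z=X\Sigma^{-1/2},\qquad G=Z^\top Z/m,\qquad\Delta=\|G-I\| .$$
We use two standard consequences of the tail bounds for the extreme singular values of a Gaussian matrix [17, 18]. For each fixed $r\ge1$,
$$\mathbb E\Delta^r\le C_r(d/m)^{r/2}\quad(m\ge d),\qquad\mathbb E\|G^{-1}\|^2\le C\quad(m\ge Cd).\tag{1}$$

### A.1 Proof of Theorem 1

For $\Sigma\succ0$ and $b\in\mathbb R^d$, let $\theta_N(\Sigma,b)\in L_N$ be the vector $\Sigma_{NN}^{-1}b_N$ padded with zeros.

**Lemma 1.** *The maximum over $(\Sigma,b)$ of*
$$\dim\operatorname{span}\{\theta_N(\Sigma,b):\emptyset\ne N\subseteq[K]\}$$
*is $n^\star$. It is attained with $\Sigma$ arbitrarily close to $I$.*

*Proof. Upper bound.* Fix $T$, and put $R=N\setminus T$. If $R=\emptyset$, then $\theta_N\in L_T$. Otherwise the normal equations give
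$$(\theta_N)_R=\Sigma_{RR}^{-1}\big(b_R-\Sigma_{RT}(\theta_N)_T\big).$$
So, modulo $L_T$, the vector $\theta_N$ lies in a space of dimension at most $d_T+1$ that depends only on $R$. The total dimension is at most
$$d_T+(2^{K-|T|}-1)(d_T+1)=2^{K-|T|}(d_T+1)-1 .$$

*A large family of subsets.* Consider the families $\mathcal F\subseteq2^{[K]}$ that contain $\emptyset$, are closed under taking subsets, and satisfy
$$\varphi(T):=|\mathcal F\cap2^T|\le d_T+1\quad\text{for all }T.$$
Take one that is maximal under inclusion. Call $T$ *tight* if equality holds. The empty set is tight. Since $\varphi$ is supermodular and $d_T+1$ is modular, a union of tight sets is tight. Let $T_*$ be the largest tight set.

Let $N$ be a minimal set outside $\mathcal F$. Then $\mathcal F\cup\{N\}$ is closed under subsets, so it must violate one of the inequalities. Hence $N$ lies in a tight set, and $N\subseteq T_*$. It follows that an arbitrary set belongs to $\mathcal F$ if and only if its intersection with $T_*$ does. Therefore
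$$|\mathcal F|=2^{K-|T_*|}(d_{T_*}+1)\ge n^\star+1 .$$

*A forest of coordinates.* Any collection of nonempty members of $\mathcal F$ with union $T$ has size at most $\varphi(T)-1\le d_T$. By Hall's theorem, we can assign distinct coordinates $i(N)\in[d]$ to the nonempty $N\in\mathcal F$, with $i(N)$ belonging to some modality $k(N)\in N$.

For $|N|\ge2$, join $i(N)$ to its parent $i(N\setminus\{k(N)\})$. This gives a forest whose roots are the coordinates assigned to singletons. The path from $i(N)$ to its root consists of exactly one coordinate from each modality in $N$.

Let $\Lambda$ be the $d\times d$ adjacency matrix of this forest, and let $b$ be the indicator vector of the roots. Put $\Sigma=I-\epsilon\Lambda$, where $\epsilon>0$ and $\epsilon\|\Lambda\|<1$. Then
$$\Sigma_{MM}^{-1}b_M=\sum_{t\ge0}\epsilon^t(\Lambda_{MM})^tb_M ,$$
and every term is nonnegative. Thus $(\theta_M)_{i(N)}\ne0$ exactly when some walk joins $i(N)$ to a root using only coordinates of modalities in $M$. In a forest, this happens exactly when $N\subseteq M$.

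The matrix $\big((\theta_M)_{i(N)}\big)$, indexed by the nonempty members of $\mathcal F$ in order of size, is therefore triangular with nonzero diagonal. Its rank is at least $n^\star$. ∎

*Proof of Theorem 1.* We have $\hat\theta_N=\theta_N(X^\top X,X^\top y)$. By Lemma 1, the spaces
$$V_M=\operatorname{span}\{\hat\theta_N:\emptyset\ne N\subseteq M\}$$
have dimension at most $n^\star$. They are nested, so they form a monotone ERM rule.

For the converse, fix $\Sigma$ and $\sigma$. Suppose that a rule has $\gamma_{\mathcal S}([K],N)\le0$ almost surely, for every $N$ and $\theta$. As $\theta$ varies, the laws of the sample and seed are mutually absolutely continuous. So, almost surely under any of them,
$$\min_{v\in V_{[K]}}\|v-\vartheta\|_\Sigma\le\min_{v\in V_N}\|v-\vartheta\|_\Sigma$$
for all rational $\vartheta$ simultaneously. By continuity the inequality holds for all $\vartheta$. Taking $\vartheta\in V_N$ gives
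$$V_N\subseteq V_{[K]}\quad\text{almost surely, for all }N.\tag{2}$$

For (a), note that every pair $(\Sigma',b)$ with $\Sigma'\succ0$ equals $(X^\top X,X^\top y)$ for some sample, since $m\ge d$. By Lemma 1, some $n^\star\times n^\star$ minor of the matrix with columns $\hat\theta_N$ is a nonzero rational function of the sample. It is therefore nonzero almost surely, and (2) gives $n\ge n^\star$.

For (b), take $(\Sigma,b)$ attaining the maximum in Lemma 1, and put $\theta=\Sigma^{-1}b$. By Pythagoras,
$$\eta(V_N)-\eta(L_N)=\min_{v\in V_N}\|v-\theta_N(\Sigma,b)\|_\Sigma^2 .$$
Suppose that (2) holds for infinitely many $m$. Along these $m$, consistency implies that $n^\star$ fixed linearly independent vectors have distance to $V_{[K]}$ tending to zero in probability. Hence $n\ge n^\star$. ∎

### A.2 Weak Signals

We work in the high-dimensional regime, with an arbitrary sequence of covariances and an arbitrary sequence of ERM rules of width $n$.

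Apply the map $v\mapsto\sqrt m\,\Sigma^{1/2}v/\sigma$. Let $\mu$, $\hat\mu_N$ and $W_N$ be the images of $\theta$, $\hat\theta_N$ and $V_N$, and write $W=W_{[K]}$. Let $P_N$ be the orthogonal projection onto the image of $L_N$, with $P_\emptyset=0$. Then
$$\frac m{\sigma^2}\eta(V_N)=\operatorname{dist}(\mu,W_N)^2,\qquad Y:=\frac{Z^\top y}{\sigma\sqrt m}=G\mu+G^{1/2}\xi ,$$
where $\xi\sim\mathsf N(0,I_d)$ is independent of $Z$.

Fix $\lambda>0$ and put $\tau^4=\lambda/p$. Under $\mathbb P_N$, first draw $\mu\sim\mathsf N(0,\tau^2P_N)$ and then draw the sample and seed. Every fixed moment norm of $\|\mu\|$ is $O(p^{1/4})$. By (1), under each $\mathbb P_N$ and in every fixed moment norm,
$$\|Y-\xi\|\le(1+\Delta)\|\mu\|+\Delta\|\xi\|=o(\sqrt p).\tag{3}$$

The normal equations read $P_NG\hat\mu_N=P_NY$. If $\Delta\le1/2$, they give $\|\hat\mu_N\|\le2\|Y\|$ and $\|P_NY-\hat\mu_N\|\le2\Delta\|Y\|$. If $\Delta>1/2$, we use $0\in W_N$ instead. In both cases $\operatorname{dist}(P_NY,W_N)\le2\Delta\|Y\|$. Hence
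$$\mathbb E_{N'}\operatorname{dist}(P_NY,W_N)^2=o(p)\quad\text{for all }N'\text{ and all }N\ne\emptyset.\tag{4}$$
The lower bounds use the ERM property only through (4).

For $\kappa>0$, say that the covariances *$\kappa$-separate* a family $\mathcal A$ of nonempty subsets if, for all large $p$ and all $c\in\mathbb R^{\mathcal A}$,
$$\Big\|\sum_{N\in\mathcal A}c_NP_N\Big\|_F^2\ge2\kappa p\|c\|^2 .$$
Define the statistics
$$t_N=\Big(1-\frac{\operatorname{dist}(P_NY,W)^2}{\kappa p}\Big)_+\in[0,1].$$
They measure how nearly the full encoder contains the direction of subset $N$.

**Lemma 2.**

(i) *For each nonempty proper $N$,*
$$\frac m{\sigma^2}\gamma_{\mathcal S}([K],N)\ge\lambda\kappa(1-t_N)-R_N,$$
*where $R_N\ge0$ and $\mathbb E_NR_N\to0$.*

(ii) *The laws of the sample and seed satisfy*
$$\mathrm{KL}(\mathbb P_N\,\|\,\mathbb P_{N'})\le(1+o(1))\frac{\lambda}{2p}\|P_N-P_{N'}\|_F^2 .$$

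(iii) *If $\mathcal A$ is $\kappa$-separated, then $\sum_{N\in\mathcal A}t_N\le n$ with probability tending to one under every $\mathbb P_{N'}$.*

*Proof.* (i) Under $\mathbb P_N$, the posterior of $\mu$ given the sample and seed is $\mathsf N(\Xi Y,\Xi)$, where
$$\Xi=\tau^2(I+\tau^2P_NGP_N)^{-1}P_N .$$
We have $\|\Xi\|\le\tau^2$ and $\|\Xi-\tau^2P_N\|\le\tau^4\|G\|$. Let $\Pi$ be any orthogonal projection of rank at most $n$ that is determined by the sample and seed. Then
$$\mathbb E_N\|\Pi(\mu-\tau^2P_NY)\|^2\le n\tau^2+\tau^8\,\mathbb E_N\big[\|G\|^2\|Y\|^2\big]\to0 .$$
Since $\tau^4\mathbb E_N\|Y\|^2=O(1)$, Cauchy–Schwarz gives
$$\|\Pi\mu\|^2-\tau^4\|\Pi P_NY\|^2\to0\quad\text{in }L^1(\mathbb P_N).$$
Apply this to the projections onto $W_N$ and $W$, and subtract. Up to an error that vanishes in $L^1(\mathbb P_N)$,
$$\frac m{\sigma^2}\gamma_{\mathcal S}([K],N)=\frac\lambda p\Big(\operatorname{dist}(P_NY,W)^2-\operatorname{dist}(P_NY,W_N)^2\Big).$$
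The first term is at least $\lambda\kappa(1-t_N)$. The second vanishes in $L^1$ by (4).

(ii) Given $Z$, the vector $y/\sigma$ is centered Gaussian with covariance
$$\Omega_N=I+\tau^2ZP_NZ^\top/m\succeq I.$$
The sum of the two directed divergences between these Gaussians is
$$\tfrac12\big\|\Omega_{N'}^{-1/2}(\Omega_N-\Omega_{N'})\Omega_N^{-1/2}\big\|_F^2\le\tfrac12\tau^4\|G\|^2\|P_N-P_{N'}\|_F^2 .$$
Average over $Z$ and use (1).

(iii) The variable $\xi^\top P_MP_N\xi$ has mean $\operatorname{tr}(P_MP_N)$ and variance $O(p)$. By (3) and separation, the Gram matrix of $(P_NY)_{N\in\mathcal A}$ is at least $\kappa pI$ with probability tending to one.

On this event, let $\mathcal B=\{N\in\mathcal A:t_N>0\}$. The matrix with columns $P_NY$, $N\in\mathcal B$, has all its squared singular values at least $\kappa p$. Its projection onto $W$ has rank at most $n$. By the Eckart–Young theorem,
$$\kappa p\sum_{N\in\mathcal B}(1-t_N)=\sum_{N\in\mathcal B}\operatorname{dist}(P_NY,W)^2\ge\kappa p\,(|\mathcal B|-n).$$
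Rearranging gives the claim. ∎

### A.3 Proof of Theorem 2

Put $\rho=(n-1)/(2^K-2)$.

*Guessing.* For proper $N$, let $V_N=\operatorname{span}\{\hat\theta_N\}$. Choose $n-1$ distinct nonempty proper subsets uniformly at random, independently of the sample. Let $V_{[K]}$ be spanned by their estimators and $\hat\theta_{[K]}$.

Consider the proper subset with the smallest $\eta(V_N)$, with ties broken in a fixed order. It is chosen with probability $\rho$, and then all the gaps are non-positive. Thus $\pi(n)\ge\rho$.

*A separating covariance.* With $p_0=2^K$ coordinates per modality, we have $n^\star=2^K-1$. Lemma 1 gives $(\Sigma_0,b)$ with $\|\Sigma_0-I\|\le\delta$ for which all the $\theta_N$ are linearly independent. The associated projections satisfy
$$P_N^0\Sigma_0^{-1/2}b=\Sigma_0^{1/2}\theta_N ,$$
so they are linearly independent as matrices.

Take $\lfloor p/p_0\rfloor$ independent copies of this design, and fill the remaining coordinates with independent standard normals. The projections are block diagonal, so
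$$\Big\|\sum_Nc_NP_N\Big\|_F^2\ge\lfloor p/p_0\rfloor\Big\|\sum_Nc_NP_N^0\Big\|_F^2 .$$
The family of all nonempty subsets is therefore $\kappa$-separated, for some $\kappa>0$ that depends only on $K$ and $\delta$.

*The converse.* Under $\mathbb P_\emptyset$, (4) gives $t_{[K]}\to1$ in probability. By Lemma 2(iii), some proper $N$, possibly depending on $p$, has $\mathbb E_\emptyset t_N\le\rho+o(1)$. Since $\|P_N\|_F^2\le Kp$, Lemma 2(ii) and Pinsker's inequality give
$$\mathbb E_Nt_N\le\rho+\sqrt{\lambda K}+o(1).$$
Lemma 2(i) implies $\mathbf 1\{\gamma_{\mathcal S}([K],N)\le0\}\le t_N+R_N/(\lambda\kappa)$. Taking expectations in this inequality and in Lemma 2(i), we obtain
$$\mathbb P_N\big(\gamma_{\mathcal S}([K],N)\le0\big)\le\rho+\sqrt{\lambda K}+o(1),$$
$$\frac m{\sigma^2}\mathbb E_N\gamma_{\mathcal S}([K],N)\ge\lambda\kappa\big(1-\rho-\sqrt{\lambda K}\big)-o(1).$$
Each left side is an average over $\theta$, so each inequality holds for some fixed $\theta$.

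The sequence of rules was arbitrary. Letting $\lambda\downarrow0$ in the first inequality gives $\limsup\pi(n)\le\rho$. If $\rho<1$, the choice $\lambda=(1-\rho)^2/(4K)$ in the second gives
$$\liminf\Gamma(n)\ge\frac{\kappa(1-\rho)^3}{8K}>0.\qquad∎$$

### A.4 Proof of Corollary 1

Give the $K$ large modalities the covariance of Section A.3, and let $\theta$ denote their coefficient vector. Suppose that, for infinitely many $p$, some ERM rule has all the expected gaps in the statement non-positive.

Almost surely $V_{\{0\}}=L_{\{0\}}$, and at $\theta=0$ this space has $\eta=0$. So at $\theta=0$ we also have $\eta(V_{N\cup\{0\}})=0$ almost surely, which means $L_{\{0\}}\subseteq V_{N\cup\{0\}}$. By mutual absolute continuity, this inclusion holds almost surely for every $\theta$. We may therefore write
$$V_{N\cup\{0\}}=L_{\{0\}}\oplus V_N',\qquad V_N'\subseteq L_N,\qquad\dim V_N'\le n-1 .$$

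Treat the column $X_0$ of the new modality as part of the seed, and put $y'=y-aX_0$. Then $(V'_N)$ is a rule for the $K$-modality sample $(X,y')$. Since $x^{(0)}$ is independent of the other modalities, $\eta(V_{N\cup\{0\}})=\eta(V_N')$.

We check (4) for this rule. Define $Y$ from $(X,y')$, and let $u=X_0/\|X_0\|$. Eliminating the coefficient of $X_0$ from the normal equations shows that the image $W_N'$ of $V_N'$ contains a solution $v$ of $P_NG'v=P_NY'$, where
$$G'=G-\frac{(Z^\top u)(Z^\top u)^\top}m,\qquad Y'=Y-\frac{(Z^\top u)(u^\top y')}{\sigma\sqrt m}.$$
Here $Z^\top u$ is standard normal in $\mathbb R^d$, and $u^\top y'/\sigma$ has bounded moments. Both corrections therefore tend to zero in every fixed moment norm. The argument for (4) gives
$$\operatorname{dist}(P_NY,W_N')\le2\|G'-I\|\,\|Y'\|+\|Y-Y'\|,$$
so (4) holds.

Since $n-1<2^K-1$, Section A.3 now gives a positive expected gap between $[K]\cup\{0\}$ and some $N\cup\{0\}$, for large $p$. This is a contradiction. ∎

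### A.5 Proof of Theorem 3

**Part (a).** Let $j=\lfloor K/2\rfloor$, and let $\mathcal A$ be the family of subsets of size $j$. We construct a covariance for which the projections $P_N$, $N\in\mathcal A$, share a common part and have nearly orthogonal remainders.

*One block.* Fix $s\in\{\pm1\}^K$ and write $\chi_N(s)=\prod_{k\in N}s_k$. Choose $\epsilon>0$ and distinct reals $u_k$ close to $-s_k$. With coordinates indexed by $0,\dots,j$, put
$$a_k=(\epsilon,\,u_k,\,u_k^2,\dots,u_k^{j-1},\,\epsilon u_k^j)\in\mathbb R^{j+1}.$$
For $N\in\mathcal A$, expand $\prod_{k\in N}(u-u_k)=\sum_{i=0}^jb_iu^i$. The vectors $(a_k)_{k\in N}$ are linearly independent by the Vandermonde determinant. They span the hyperplane with normal
$$(b_0,\,\epsilon b_1,\dots,\epsilon b_{j-1},\,1).$$
As $\epsilon\to0$ and $u_k\to-s_k$, this normal tends to $\chi_N(s)e_0+e_j$. The projection onto the hyperplane therefore tends to $D-\chi_N(s)F$, where
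$$D=I_{j+1}-\tfrac12(e_0e_0^\top+e_je_j^\top),\qquad F=\tfrac12(e_0e_j^\top+e_je_0^\top).$$

Embed $\mathbb R^{j+1}$ in $\mathbb R^K$, and perturb $a_1,\dots,a_K$ to a basis. This changes the projections for $N\in\mathcal A$ by as little as we wish. Use the Gram matrix of this basis as the covariance of a block of $K$ variables, one from each modality. Up to a common rotation, the corresponding block of $P_N$ is the projection onto $\operatorname{span}\{a_k:k\in N\}$.

*Many blocks.* Take $p$ independent blocks, with $s$ cycling through $\{\pm1\}^K$. The characters $\chi_N$ are orthonormal, $\operatorname{tr}(DF)=0$, and $\|F\|_F^2=1/2$. Hence
$$2^{-K}\sum_s\Big\|\sum_{N\in\mathcal A}c_N\big(D-\chi_N(s)F\big)\Big\|_F^2=\|D\|_F^2\Big(\sum_Nc_N\Big)^2+\tfrac12\|c\|^2 .$$
Fix the approximations in the blocks to be accurate enough. Then $\mathcal A$ is $\kappa$-separated with $\kappa=1/5$, and $\|P_N-P_{N'}\|_F^2\le3p/2$ for all $N,N'\in\mathcal A$ and large $p$. By Lemma 2(ii), all the divergences within $\mathcal A$ are eventually at most $\lambda$.

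*Information bound.* Draw $\mathbf N$ uniformly from $\mathcal A$, and draw the sample and seed from $\mathbb P_{\mathbf N}$. By convexity of the divergence, their mutual information with $\mathbf N$ is at most $\lambda$.

Let $\alpha$ be the mean of $t_{\mathbf N}$ under this joint law, and let $\alpha_0$ be its mean under the product of the marginals. Lemma 2(iii) gives $\alpha_0\le n/J+o(1)$. Data processing, applied to a coin with bias $t_{\mathbf N}$, gives
$$\lambda\ge\alpha\ln(1/\alpha_0)-\ln2 .$$
Choose $\lambda=\frac14\ln(J/n)$. Since $J/n\ge4$, we obtain $\alpha\le3/4+o(1)$. By Lemma 2(i),
$$\frac1J\sum_{N\in\mathcal A}\frac m{\sigma^2}\mathbb E_N\gamma_{\mathcal S}([K],N)\ge\frac{\lambda\kappa}4-o(1)=\frac1{80}\ln\frac Jn-o(1).$$
The left side is an average over $N$ and $\theta$, so (a) follows.

**Part (b).** *The rule.* Split the nonempty proper subsets into $n-1$ groups, each of size at most
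$$q=\Big\lceil\frac{2^K-2}{n-1}\Big\rceil\le\frac{2^{K+2}}n .$$
Let $H_N$ be the orthogonal projection onto $XL_N$. Define
$$\hat\sigma^2=\frac{\|y-H_{[K]}y\|^2}{m-d},\qquad\mathrm{Cp}(Q)=\|y-Qy\|^2+2\hat\sigma^2\operatorname{tr}Q .$$
The James–Stein factor $c_N=(1-\hat\sigma^2d_N/\|H_Ny\|^2)_+$ minimizes $\mathrm{Cp}(cH_N)$ over $c\in[0,1]$. Put $Q_N=c_NH_N$.

For a probability vector $w$ on a group, write $Q_w=\sum_Nw_NQ_N$. Following [11, 12, 13], let $\hat w$ minimize
$$\mathrm{Cp}(Q_w)+\tfrac12\sum_Nw_N\|(Q_N-Q_w)y\|^2.\tag{5}$$
The group contributes the vector $\tilde\theta=\sum_N\hat w_Nc_N\hat\theta_N$. Let $V_{[K]}$ be spanned by these $n-1$ vectors and $\hat\theta_{[K]}$. For proper $N$, let $V_N=\operatorname{span}\{\hat\theta_N\}$.

*Comparison on the design.* By scale equivariance we may take $\sigma=1$. Condition on $X$, put $f=X\theta$, and fix a proper $N$. Define
$$\Phi(B)=2\varepsilon^\top By-2\operatorname{tr}B-\tfrac12\|By\|^2,$$
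$$\Psi=2d\,|\hat\sigma^2-1|+\max_{N'}\;\sup\big\{\Phi(B):B\in\operatorname{span}(H_N,H_{N'}),\ \|B\|\le1\big\},$$
where $N'$ ranges over the group of $N$. For any matrices $Q$ and $Q'$,
$$\|Qy-f\|^2-\|Q'y-f\|^2=\mathrm{Cp}(Q)-\mathrm{Cp}(Q')+2\varepsilon^\top(Q-Q')y-2\hat\sigma^2\operatorname{tr}(Q-Q').\tag{6}$$

The objective (5) equals $\frac12\|y-Q_wy\|^2$ plus a linear function of $w$. Its value at the vertex $N$ therefore exceeds its minimum by at least $\frac12\|(Q_N-Q_{\hat w})y\|^2$. By the bias–variance identity, this says
$$\mathrm{Cp}(Q_{\hat w})-\mathrm{Cp}(Q_N)\le-\tfrac12\sum_{N'}\hat w_{N'}\|(Q_{N'}-Q_N)y\|^2 .$$
Likewise, the optimality of $c_N$ gives, for every $c\in[0,1]$,
$$\mathrm{Cp}(Q_N)-\mathrm{Cp}(cH_N)\le-\|(Q_N-cH_N)y\|^2 .$$
All the matrix differences here have operator norm at most one and trace at most $d$ in absolute value. Two applications of (6) yield
$$\|X\tilde\theta-f\|^2\le\min_{c\in[0,1]}\|cH_Ny-f\|^2+2\Psi .$$

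The head may use any real $c$, so we bound the cost of restricting it to $[0,1]$. Put $a=H_Nf$ and $v=H_Ny$. The best real value is $c^*=\langle a,v\rangle/\|v\|^2$. If $a=0$, the restriction costs nothing, and we set $z=0$. Otherwise $z=\langle\varepsilon,a\rangle/\|a\|$ is standard normal, and
$$\langle a,v\rangle=\|a\|(\|a\|+z),\qquad\|v\|\ge\|a\|+z .$$

- If $c^*<0$, then $|c^*|\,\|v\|\le\|a\|<|z|$.
- If $c^*>1$, then $(c^*-1)\|v\|\le\|a\|-\|v\|\le|z|$.

In both cases the restriction costs at most $z^2$. With $\ell(V)=\min_{\vartheta\in V}\|X(\vartheta-\theta)\|^2$, we conclude that
$$\ell(V_{[K]})-\ell(V_N)\le2\Psi+z^2.\tag{7}$$

*Bounding $\Psi$.* On $\operatorname{span}(H_N,H_{N'})$, consider the Euclidean norm $\nu$ given by
$$\nu(B)^2=\|Bf\|^2+\|B\|_F^2 .$$
Then $\mathbb E\Phi(B)=-\nu(B)^2/2$. Let $B_1$ maximize $\nu$ subject to $\|B_1\|\le1$. Let $B_2$ be $\nu$-orthogonal to $B_1$ with $\|B_2\|=1$, omitting it if the span is a line. Every $B=a_1B_1+a_2B_2$ with $\|B\|\le1$ satisfies
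$$|a_i|\,\nu(B_i)\le\nu(B),\qquad|a_1|\le1,\qquad|a_2|\le2.\tag{8}$$
These follow, in order, from orthogonality, the choice of $B_1$, and the triangle inequality.

For a fixed matrix $B$, the Gaussian Hanson–Wright inequality states that
$$\mathbb P\big(|\varepsilon^\top B\varepsilon-\operatorname{tr}B|>2\|B\|_F\sqrt t+2\|B\|t\big)\le2e^{-t}.$$
Combine it with the Gaussian tail bound for linear forms. With probability at least $1-Ce^{-t}$, for all $i,l\in\{1,2\}$,
$$|\varepsilon^\top B_iy-\operatorname{tr}B_i|\le C\big(\nu(B_i)\sqrt t+t\big),$$
$$|y^\top B_iB_ly-\mathbb E\,y^\top B_iB_ly|\le C\big((\nu(B_i)+\nu(B_l))\sqrt t+t\big).$$
On this event, (8) gives, simultaneously for all $B$ in the span with $\|B\|\le1$,
$$\Phi(B)\le C\big(\nu(B)\sqrt t+t\big)-\tfrac12\nu(B)^2\le Ct .$$
Take a union bound over the group and integrate the tail. Since $\mathbb E|\hat\sigma^2-1|\le\sqrt{2/(m-d)}$ and $m\ge Cd^3$, we get
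$$\mathbb E[\Psi\mid X]\le C(1+\ln q).\tag{9}$$

*Passing to the population risk.* Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $G$. Then $\ell(V)/\lambda_+\le m\,\eta(V)\le\ell(V)/\lambda_-$ for every $V$. Also $\ell(V_{[K]})\le\|H_{[K]}\varepsilon\|^2$, because $\hat\theta_{[K]}\in V_{[K]}$. By (7),
$$m\,\gamma_{\mathcal S}([K],N)\le\frac{2\Psi+z^2}{\lambda_+}+\Big(\frac1{\lambda_-}-\frac1{\lambda_+}\Big)\|H_{[K]}\varepsilon\|^2 .$$
The last factor has conditional mean $d$. By (1) and Cauchy–Schwarz, $\mathbb E\|G^{-1}-I\|\le C\sqrt{d/m}$. Using (9), we obtain
$$m\,\mathbb E\,\gamma_{\mathcal S}([K],N)\le C(1+\ln q)+C\sqrt{d^3/m}\le C\ln(2^{K+1}/n).$$
This proves (b).

**Matching the orders.** Let $2\le n\le2^K/K$, and put $R=2^K/n\ge K$. Part (b) gives $\Gamma(n)\le C\ln R$.

Since $J\ge2^K/(2\sqrt K)$, we have $J/n\ge\sqrt R/2$. For $K\ge64$ this is at least $R^{1/3}\ge4$, so (a) gives $\liminf\Gamma(n)\ge(\ln R)/240$. For $K<64$ there are only finitely many pairs $(K,n)$, and Section A.3 gives a positive lower bound for each of them. ∎
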